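\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.5in,8.5in}]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}

\title{EF1 with a Conflict Graph: a Linear Degree Bound\\ for a Prime-Power Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fair division with a conflict graph, the items are the vertices of a graph of maximum degree $\Delta$, and each of $n$ agents must receive an independent set. Markakis and Samaris showed that, for additive goods, a complete EF1 allocation exists if $\Delta\le 2n/3$ and there are at most $2n$ items. They asked what happens with more items. We prove that if $n$ is a prime power and $n\ge 18\Delta$, then a complete EF1 allocation exists for every number of items. More generally, it suffices that $n$ has a prime-power divisor $q\ge 18\Delta$, so for each $\Delta$ only finitely many values of $n$ are left out. The agents may have different, arbitrary monotone valuations, with the items being either all goods or all chores. For prime powers, the linear dependence on $\Delta$ is best possible up to the constant. The proof combines a rounding procedure based on matchings with a homological version of Hall's theorem and a Borsuk--Ulam type argument. It does not give an efficient algorithm.
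\end{abstract}

\section{Introduction}

Envy-freeness up to one item (EF1) \cite{Budish} is the standard fairness criterion for indivisible items. One reason is that it can be met under very weak assumptions. Any number of goods can be divided in an EF1 manner among agents with arbitrary monotone valuations \cite{Lipton}. A basic question about any constrained model is how much of this guarantee survives.

We consider constraints given by a \emph{conflict graph} on the items, where adjacent items must go to different agents \cite{Chiarelli,HH}. A complete allocation to $n$ agents is then a proper $n$-coloring. Such a coloring exists as soon as $n$ exceeds the maximum degree $\Delta$, but Hummel and Hetland \cite{HH} observed that all these colorings may violate EF1.

Markakis and Samaris \cite{MS} studied how existence depends on $\Delta$ and on the number of items $m$. For $n\ge4$ they gave counterexamples whenever $2n/3<\Delta<n$, with identical additive valuations. For $\Delta\le 2n/3$ they proved existence under general additive valuations, provided that $m\le 2n$, and they left the case $m>2n$ open. The positive results in the literature for unbounded $m$ restrict either the graph or the preferences. Additive goods admit a complete EF1 allocation if every connected component has at most $n$ vertices \cite{HH}. Haviv \cite{Haviv} showed that $n\ge 3\Delta-1$ agents suffice for every graph if they have a \emph{common} additive valuation. His argument, which uses Haxell's bound on the strong chromatic number \cite{Haxell}, also applies to the tiered valuations of \cite{MS}, but it needs the agents to agree on the tiers. This leaves the question of whether $O(\Delta)$ agents suffice when their preferences are unrelated and $m$ is arbitrary.

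\subsection{Our contribution}

We answer this question affirmatively when the number of agents is a prime power. Our main result, Theorem~\ref{thm:main}, is the following.
\begin{quote}
\emph{If $n$ is divisible by a prime power $q\ge18\Delta$, then every instance of goods or of chores with monotone valuations has a complete, feasible EF1 allocation.}
\end{quote}
There is no bound on $m$, and the valuations need not be additive or related to one another. Together with the counterexamples of \cite{MS}, this shows that for prime powers $n\ge18$ the largest degree that guarantees EF1 lies between $\lfloor n/18\rfloor$ and $2n/3$. It also shows that, for fixed $\Delta$, existence holds for all but finitely many $n$. We do not prove a linear bound for all $n$, and we have not optimized the constant.

The proof has two parts. In Section~\ref{sec:rounding} we define continuous \emph{virtual valuations} on fractional allocations, and we show how to round a fractional allocation that is envy-free with respect to them. If at most $n-\Delta$ items are not integrally assigned, a greedy matching completes the allocation, much as in the last round of the algorithms of \cite{MS}. This is not enough, since balancing $n$ bundles takes $n-1$ degrees of freedom. We close the gap by letting each bundle \emph{reserve} one item, which it must accept if nobody else keeps it. The reservations have to form a matching in a feasibility graph.

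In Section~\ref{sec:existence} we find a virtually envy-free point with valid reservations. We first build a space of fractional allocations whose reduced homology vanishes below dimension $n+12\Delta$. We then use the spare $12\Delta$ dimensions to avoid the allocations in which some bundle conflicts with nearly all the fractional items, since these produce Hall violators. On what remains, a homological version of Hall's theorem supplies the reservations, and a Borsuk--Ulam type argument gives the required point.

\subsection{Further related work}

Conflict graphs were introduced to fair division by Chiarelli et al.\ \cite{Chiarelli}. Disjoint unions of cliques are a special case of the cardinality constraints of Biswas and Barman \cite{BB}. Equbal et al.\ \cite{Equbal} study maximal EF1 allocations, which always exist for two agents with monotone valuations and can fail to exist for three. Barman and Viswanathan \cite{BV} treat identical additive valuations as a weighted form of equitable coloring. They obtain approximate guarantees with $O(\Delta)$ colors and a lower bound of $3\Delta/2$ for exact ones. Yoneda and Yoneda \cite{YY} keep EF1 exact and allow some conflicts to be violated. Recent work on non-additive valuations under constraints includes \cite{Balanced}, on balanced allocations that are envy-free up to one item on each side, and \cite{Equitable}, on approximately equitable partitions.

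Several ingredients of our proof have precedents. Virtual valuations were used for connected allocations of a path by Bil\`o et al.\ \cite{Bilo}. Igarashi \cite{Igarashi} made them asymmetric in order to obtain EF1, and Sun and Li \cite{SunLi} treated chores. Our reservations adapt Igarashi's asymmetry to bundles with many fractional items, by means of slightly different budgets as in Budish \cite{Budish}. Equivariant methods give envy-free divisions of a cake for a prime-power number of agents \cite{AK,JPZ}. The closest such result is that of Igarashi and Meunier \cite{IM} for multi-layered cakes, a divisible analogue of disjoint cliques. Our space lies between the complexes $\mathrm{Hom}(G,K_n)$ and (the cone over) $\mathrm{Hom}_+(G,K_n)$ studied by Babson and Kozlov \cite{BK}. The connectivity of related coloring complexes is examined in \cite{CK,Engstrom}. Spending extra dimensions to enforce a side condition is the constraint method of Blagojevi\'c, Frick and Ziegler \cite{BFZ}, which we use in the cohomological form of \cite{FH}. Finally, we pass from individual to aggregate demand by Gale's averaging argument \cite{Gale}.

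\section{Preliminaries}\label{sec:prelim}

An instance consists of a set $N$ of $n$ agents, a set $M$ of $m$ items, a valuation $v_i:2^M\to\RR$ for each $i\in N$, and a simple graph $G$ on $M$. Throughout, $\Delta\ge1$ is an integer upper bound on the degrees of $G$. We have an instance \emph{of goods} if $v_i(S)\le v_i(T)$ for all $i$ and all $S\subseteq T$, and an instance \emph{of chores} if $v_i(S)\ge v_i(T)$ for all $i$ and all $S\subseteq T$.

An allocation $(A_i)_{i\in N}$ is a family of disjoint subsets of $M$. It is \emph{complete} if their union is $M$, and \emph{feasible} if each $A_i$ is independent in $G$. For $A\subseteq M$, let $v_i^+(A)$ and $v_i^-(A)$ be the largest and the smallest value of $v_i(A')$ over the subsets $A'\subseteq A$ with $|A\setminus A'|\le1$.

\begin{definition}
In an instance of goods or of chores, an allocation is EF1 if $v_i^+(A_i)\ge v_i^-(A_{i'})$ for all $i,i'\in N$.
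\end{definition}

For goods $v_i^+=v_i$, and for chores $v_i^-=v_i$. Hence this is the usual notion in both cases, and only one item is removed in each comparison.

\subsection{Definitions and tools from topology and matching theory}

Fix a prime $p$. All homology and cohomology groups have coefficients in $\mathbb F_p$, and $C_*$ denotes cellular chains. For a finite set $A$, let $\Sigma(A)$ be the simplex of probability vectors on $A$. We identify its vertices with the elements of $A$.

For a graph $G'$, let $K(G')$ be the augmented chain complex of its complex of independent sets, graded by the number of vertices. Thus the empty set has degree $0$. We use the following bound of Meshulam \cite{Meshulam}.

\begin{proposition}\label{prop:ind}
If $G'$ has $s$ vertices and maximum degree at most $\Delta$, then $H_i(K(G'))=0$ for $i<s/(2\Delta)$.
\end{proposition}

Next, let $C$ be a finite set and put $\Omega=\prod_{j\in C}\Sigma(M)$. Let $F$ be a bipartite graph between a nonempty set $L\subseteq M$ and $C$, and write $N_F(S)$ for the neighborhood of $S$ in $F$. Define the subcomplex
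\[
\Omega(F)=\{\rho\in\Omega:\ \text{every $g\in L$ has a neighbor $j$ in $F$ with $\rho_j=g$}\}.
\]
It is nonempty exactly when $F$ has a matching that saturates $L$. The case $s=0$ of the next proposition is therefore Hall's theorem. The general case is a variant of the topological Hall theorem \cite{AH,Meshulam}, in the form with surplus due to Wdowinski \cite{Wdowinski}. Both propositions are proved in the Appendix.

\begin{proposition}\label{prop:hall}
Let $s$ be an integer. If $|N_F(S)|\ge|S|+s$ for every nonempty $S\subseteq L$, then $H_i(\Omega,\Omega(F))=0$ for $i\le s$.
\end{proposition}

A map of spaces or of pairs is a \emph{$d$-equivalence} if it induces isomorphisms on $H_i$ for $i<d$ and a surjection on $H_d$. Equivalently, the mapping cone of the induced chain map has no homology in degrees at most $d$.

Let $\Gamma$ be an elementary abelian $p$-group. We write $H_\Gamma^*$ for Borel equivariant cohomology, which is a module over $\Lambda=H^*_\Gamma(\mathrm{point})$. We need two standard facts; see \cite[Chapter III]{tomDieck} and \cite{Volovikov}.
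\begin{itemize}
\item[(F1)] An equivariant $d$-equivalence induces injections on $H_\Gamma^i$ for $i\le d$.
\item[(F2)] Every real representation $W$ of $\Gamma$ has a Thom class $\tau_W\in H_\Gamma^{\dim W}(W,W\setminus\{0\})$. Its image in $H^*_\Gamma(W)=\Lambda$ is the Euler class $e(W)$. Up to sign, both classes are multiplicative under direct sums. If $W$ has no nonzero fixed vector, then $e(W)\ne0$.
\end{itemize}

\section{Monotone Valuations and Rounding}\label{sec:rounding}

This section and the next one prove the following theorem.

\begin{theorem}\label{thm:main}
Suppose that $G$ has maximum degree at most $\Delta$ and that $n$ is divisible by a prime power $q\ge18\Delta$. Then every instance of goods and every instance of chores has a complete, feasible EF1 allocation.
\end{theorem}

We begin with three normalizations. First, we may assume that $m>n^2+n$. Indeed, we can add isolated items that never affect any value, and deleting them from an EF1 allocation preserves EF1. Second, we may assume that the valuations are strictly monotone. For this, replace $v_i(S)$ by $v_i(S)+\varepsilon|S|$ for goods, and by $v_i(S)-\varepsilon|S|$ for chores. There are finitely many allocations, so one of them works for a sequence $\varepsilon\to0$, and it is EF1 in the limit. Third, by adding a constant to each valuation we may assume that all values are nonnegative.

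\subsection{Fractional allocations and reservations}

Write $n=kq$, and let $\Gamma$ be the elementary abelian group of order $q$. We index the bundles by the set of \emph{colors} $C=\Gamma\times[k]$, on which $\Gamma$ acts by translating the first coordinate. Colors are assigned to agents only at the end. The additional symbol $*$ stands for being unallocated.

A \emph{fractional allocation} is a point $y\in\prod_{g\in M}\Sigma(C\cup\{*\})$ such that $\{g:y_{gj}>0\}$ is independent for each $j\in C$. We write $y^j=(y_{gj})_{g\in M}$. The fractional allocations form a polyhedral complex $P$. Its cells are the products $\sigma=\prod_g\Sigma(J_g)$, where the sets $J_g\subseteq C\cup\{*\}$ are nonempty and $J_g\cap J_{g'}\subseteq\{*\}$ for every edge $gg'$. Such a cell has dimension $\sum_g(|J_g|-1)$.

An item $g$ is \emph{settled} in $\sigma$ if $J_g$ consists of a single color, and it is \emph{loose} otherwise. Let $L(\sigma)$ be the set of loose items. A color $j$ \emph{blocks} $g$ if $j\in J_{g'}$ for some neighbor $g'$ of $g$. In analogy with \cite{MS}, the \emph{feasibility graph} $F(\sigma)$ joins each loose item to the colors that do not block it.

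We call the points $\rho\in\Omega=\prod_{j\in C}\Sigma(M)$ \emph{reservations}, and we say that $j$ \emph{reserves} $g$ if $\rho_j=g$.

\begin{definition}
The set of valid reservations for a cell $\sigma$ is
\[
\Omega(\sigma)=\begin{cases}\Omega&\text{if }|L(\sigma)|\le n-\Delta,\\ \Omega(F(\sigma))&\text{if }|L(\sigma)|>n-\Delta.\end{cases}
\]
\end{definition}

Passing to a face creates no new loose items and no new blocking. Therefore
\begin{equation}\label{eq:faces}
\Omega(\sigma)\subseteq\Omega(\sigma')\qquad\text{whenever $\sigma'$ is a face of $\sigma$.}
\end{equation}

\subsection{Virtual valuations}

A single color is described by its fractional bundle $x\in[0,1]^M$ and its reservation $r\in\Sigma(M)$. We will give it a virtual value $u_i(x,r)$ for each agent $i$. A set $A\subseteq M$ is \emph{suitable for agent $a$ at $(x,r)$} if
\[
v_a^+(A)\ge u_a(x,r)\qquad\text{and}\qquad v_i^-(A)\le u_i(x,r)\quad\text{for all }i\in N.
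\]
The next lemma provides a suitable set $S$, and a subset $T$ to which the agent can retreat if she has to accept the reserved item.

\begin{lemma}\label{lem:virtual}
There are continuous functions $u_i:[0,1]^M\times\Sigma(M)\to\RR$, $i\in N$, with the following properties. Given $(x,r)$, let $B=\{g:x_g=1\}$ and $O=\{g:x_g>1/2\}$. For every agent $a$ there are sets $B\subseteq T\subseteq S\subseteq O$ such that, at $(x,r)$,
\begin{itemize}
\item[(i)] $S$ is suitable for $a$;
\item[(ii)] if $r$ is the vertex $g$, then $T\cup\{g\}$ is suitable for $a$;
\item[(iii)] if $S=B$, then $B\cup\{g\}$ is suitable for $a$ for every $g\in M$.
\end{itemize}
Moreover, $u_i(0,r)=v_i(\emptyset)$. For goods $u_i(x,r)\ge v_i(B)$, and for chores $u_i(x,r)\le v_i(B)$.
\end{lemma}

\begin{proof}
Fix budgets $\beta_0<\beta_1<\beta_2$ with $\beta_2=1/2$ and $\beta_0=(1-1/m)/2$. If at most $m$ nonnegative numbers have sum less than $\beta_2$, then dropping the largest leaves a sum of at most $\beta_0$. For $s\in\{0,1\}$, let $\chi_s:\RR\to[0,1]$ be continuous, equal to $1$ on $(-\infty,\beta_s]$, and equal to $0$ on $[\beta_{s+1},\infty)$. We call these functions cutoffs. For each item $g$ we define a continuous function $u_i^g(x)$ below, and we set
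\[
u_i(x,r)=\sum_{g\in M}r_g\,u_i^g(x).
\]
We omit the arguments $x$ and $r$ from now on. Given $a$, choose an item $\ell$ with $r_\ell>0$ and $u_a^\ell\ge u_a$. In the situation of (ii), we have $\ell=g$ and $u_i=u_i^\ell$ for all $i$.

\medskip\noindent\textbf{Goods.} Let $\kappa(S)=\sum_{g\in S}(1-x_g)$ and
\[
u_i^g=\max_{T\subseteq S\subseteq M}\ \chi_0(\kappa(T))\,\chi_1(\kappa(S))\,\min\{v_i(S),\,v_i(T\cup\{g\})\}.
\]
Taking $T=S=A$ for every $g$ shows that
\begin{equation}\label{eq:cheap}
\kappa(A)\le\beta_0\quad\Longrightarrow\quad v_i(A)\le u_i\ \text{ for all }i.
\end{equation}
In particular $u_i\ge v_i(B)$. If $x=0$, only the pair $T=S=\emptyset$ has nonzero cutoffs, so $u_i=v_i(\emptyset)$.

Choose a pair $T\subseteq S$ that attains $u_a^\ell$ and has nonzero cutoffs. If the maximum is zero, the pair of empty sets will do. Add $B$ to both sets. This does not change $\kappa$ and does not decrease any value. We now have
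\[
\kappa(T)<\beta_1,\qquad\kappa(S)<\beta_2,\qquad v_a(S)\ge u_a,\qquad v_a(T\cup\{\ell\})\ge u_a,
\]
and $\kappa(S)<1/2$ implies $S\subseteq O$. Deleting at most one item from $S$ brings $\kappa$ down to at most $\beta_0$, so \eqref{eq:cheap} gives (i). For (ii), obtain $T'$ with $\kappa(T')\le\beta_0$ by deleting at most one item from $T$. Both cutoffs of the pair $T'\subseteq T$ equal $1$, so for every $i$,
\[
u_i^\ell\ge\min\{v_i(T),\,v_i(T'\cup\{\ell\})\}\ge v_i^-(T\cup\{\ell\}).
\]
For (iii), we have $v_a(B\cup\{g\})\ge v_a(S)\ge u_a$ and $v_i^-(B\cup\{g\})\le v_i(B)\le u_i$.

\medskip\noindent\textbf{Chores.} Now let $\kappa(S)=\sum_{g\in O\setminus S}(2x_g-1)=\sum_{g\notin S}\max\{0,2x_g-1\}$ and
\[
u_i^g=\max_{S\subseteq M}\ \max\big\{\chi_0(\kappa(S))\,v_i(S),\ \chi_1(\kappa(S))\,v_i(S\cup\{g\})\big\}.
\]
Again \eqref{eq:cheap} holds. Every set with $\kappa<\beta_2$ contains $B$, so $u_i\le v_i(B)$. If $x=0$, then $\kappa$ vanishes identically and $u_i=v_i(\emptyset)$.

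Choose a set $S_0$ that attains $u_a^\ell$ with a nonzero cutoff. If the maximum is zero, $O$ will do. Replace $S_0$ by $S_0\cap O$, which does not change $\kappa$ and does not decrease any value. Then at least one of the following cases holds, and we fix one that does.
\begin{itemize}
\item[C1:] $\kappa(S_0)<\beta_1$ and $v_a(S_0)\ge u_a$.
\item[C2:] $\kappa(S_0)<\beta_2$ and $v_a(S_0\cup\{\ell\})\ge u_a$.
\end{itemize}
In both cases $B\subseteq S_0$ and $v_a(S_0)\ge u_a$. Obtain $S$ with $\kappa(S)\le\beta_0$ by adding at most one item of $O$ to $S_0$. Then $v_a^+(S)\ge v_a(S_0)$, and \eqref{eq:cheap} gives (i). Put $T=S_0$ in Case C1 and $T=S$ in Case C2. Deleting at most one item from $T\cup\{\ell\}$ gives $S_0$ in the first case and $S_0\cup\{\ell\}$ in the second, so $v_a^+(T\cup\{\ell\})\ge u_a$. Also $\kappa(T)\le\beta_1$, so $v_i(T\cup\{\ell\})\le u_i^\ell$ for all $i$. This proves (ii). Finally, if $S=B$, then $S_0=B$ and $\kappa(B)\le\beta_0$. Hence $v_a^+(B\cup\{g\})\ge v_a(B)\ge u_a$ and $v_i(B\cup\{g\})\le v_i(B)\le u_i$, which is (iii).
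\end{proof}

\subsection{EF1 via rounding}

For $(y,\rho)\in P\times\Omega$, write $u_{ij}=u_i(y^j,\rho_j)$. We call $(y,\rho)$ \emph{virtually envy-free} if there is a bijection $a:C\to N$ such that $u_{a(j)j}\ge u_{a(j)j'}$ for all $j,j'\in C$.

\begin{lemma}\label{lem:round}
Suppose that $(y,\rho)\in\sigma\times\Omega(\sigma)$ is virtually envy-free, for some cell $\sigma$ of $P$. Then a complete, feasible EF1 allocation exists.
\end{lemma}

\begin{proof}
By \eqref{eq:faces}, we may assume that $y$ lies in the relative interior of $\sigma$. For each color $j$, apply Lemma~\ref{lem:virtual} to $(y^j,\rho_j)$ and the agent $a(j)$, obtaining sets $B_j\subseteq T_j\subseteq S_j\subseteq O_j$. The sets $O_j$ are independent and pairwise disjoint, and $\bigcup_jB_j$ is the set of settled items.

It suffices to partition $M$ into independent sets $A_j$, where $A_j$ is suitable for $a(j)$ at $(y^j,\rho_j)$. Giving $A_j$ to $a(j)$ is then EF1, because
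\[
v^+_{a(j)}(A_j)\ge u_{a(j)j}\ge u_{a(j)j'}\ge v^-_{a(j)}(A_{j'}).
\]
Start with $A_j=S_j$ for all $j$. These sets are suitable, and all unallocated items are loose.

First suppose that $|L(\sigma)|\le n-\Delta$. Let $c$ be the number of colors with $S_j\ne B_j$. Each of them holds a loose item, so at most $n-\Delta-c$ items are unallocated. Each unallocated item has a neighbor in at most $\Delta$ of the other $n-c$ bundles. We can therefore greedily match the unallocated items to distinct colors with $S_j=B_j$ without creating a conflict. The resulting bundles are suitable by (iii).

Now suppose that $|L(\sigma)|>n-\Delta$. Every loose item $g$ is reserved by a color $j(g)$ that does not block it, and these colors are distinct. As long as some item $g$ is unallocated, replace $A_{j(g)}$ by $T_{j(g)}\cup\{g\}$. The new bundle is independent, and it is suitable by (ii). The step releases the items of $S_{j(g)}\setminus T_{j(g)}$, all of which are loose. The bundle of $j(g)$ changes only when $g$ is unallocated, and after that change it keeps $g$. Thus every bundle changes at most once, the bundles remain disjoint, and the process ends with a complete allocation.
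\end{proof}

\section{Existence of a Virtually Envy-Free Point}\label{sec:existence}

Let $V=\{z\in\RR^C:\sum_jz_j=0\}$, a representation of $\Gamma$ of dimension $n-1$. We will obtain the point required by Lemma~\ref{lem:round} from zeros of equivariant maps to $V$. The domain has to be chosen with some care. For example, we cannot simply discard the symbol $*$: for an edge $gg'$, the map $y\mapsto(y_{gj}-y_{g'j})_{j\in C}$ would then be an equivariant map to $V$ without zeros.

\subsection{Admissible cells}

\begin{definition}
A cell $\sigma$ of $P$ is admissible if $|L(\sigma)|\le n-\Delta$, or if none of its sets $J_g$ contains $*$. Let $D=n+12\Delta$, and let $Y$ be the union of the admissible cells of dimension at most $D$.
\end{definition}

Faces of admissible cells are admissible, so $Y$ is a $\Gamma$-invariant subcomplex of $P$. In a cell without $*$, each loose item contributes at least $1$ to the dimension. Hence every cell of $Y$ has at most $D<m$ loose items.

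For $I\subseteq[k]$, let $Y_I$ be the subcomplex of $Y$ that uses only the colors in $\Gamma\times I$. Note that $Y_\emptyset=\emptyset$.

\begin{lemma}\label{lem:acyclic}
For every nonempty $I\subseteq[k]$, the complex $Y_I$ is nonempty and $\widetilde H_i(Y_I)=0$ for $i<D$.
\end{lemma}

\begin{proof}
Let $P_I$ be the subcomplex of $P$ that uses only the colors in $\Gamma\times I$, and let $\widehat Y_I$ be the union of its admissible cells. Then $Y_I$ is the $D$-skeleton of $\widehat Y_I$. The complex $P_I$ contracts linearly to the point where all items are unallocated. Thus it suffices to show that $H_i(P_I,\widehat Y_I)=0$ for $i\le D$.

For an inadmissible cell of $P_I$, put
\[
U=\{g:*\in J_g\},\qquad Q=\{g\notin U:|J_g|\ge2\},\qquad t=\sum_{g\in Q}(|J_g|-2).
\]
Then $U\ne\emptyset$ and $|U|+|Q|>n-\Delta$. The \emph{type} of the cell consists of $U$ and the sets $J_g$ for $g\notin U$. Filter $C_*(P_I,\widehat Y_I)$ by the pair $\big(|U|,\sum_{g\notin U}|J_g|\big)$, ordered lexicographically. Passing to a facet lowers this pair, unless we delete a color from $J_g$ for some $g\in U$, in which case the type is unchanged. The associated graded complex is therefore a direct sum over the types. We show that each summand has homology only in degrees greater than $D$.

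Fix a type. For $j\in\Gamma\times I$, let $U_j$ be the set of items of $U$ that have no neighbor $g'\notin U$ with $j\in J_{g'}$. A cell of this type is specified by choosing, separately for each $j$, an independent subset of $U_j$ whose items have $j$ in their sets. Hence the summand is
\[
\bigotimes_{j\in\Gamma\times I}K(G[U_j]),\qquad\text{with degrees raised by }|Q|+t.
\]
Let $\mu=\min\{|U|,2\Delta\}$. By Proposition~\ref{prop:ind}, the factor of $j$ has homology only in degrees at least
\[
\lceil|U_j|/(2\Delta)\rceil\ge|U_j|/\mu .
\]
For $g\in U$, let $t_g$ be the sum of $|J_{g'}|-2$ over the neighbors $g'\in Q$ of $g$. The neighbors of $g$ outside $U$ use at most $2\Delta+t_g$ colors, so $g$ belongs to at least $q-2\Delta-t_g$ of the sets $U_j$. Each item of $Q$ has at most $\mu$ neighbors in $U$, so $\sum_{g\in U}t_g\le\mu t$. It follows that $\sum_j|U_j|\ge|U|(q-2\Delta)-\mu t$. By the K\"unneth formula, the summand has homology only in degrees at least
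\begin{align*}
|Q|+t+\frac1\mu\sum_j|U_j|
&\ge|Q|+\frac{|U|}{\mu}(q-2\Delta)\\
&=|Q|+|U|+\frac{|U|}{\mu}(q-2\Delta-\mu)\\
&>(n-\Delta)+(q-4\Delta)\ \ge\ D.\qedhere
\end{align*}
\end{proof}

\subsection{Avoiding Hall violators}

A cell may have no valid reservations because a few colors block almost all its loose items. We call a color \emph{heavy} in $\sigma$ if it blocks more than $n-3\Delta$ items of $L(\sigma)$. A color that is heavy in a face of $\sigma$ is also heavy in $\sigma$. Thus the cells of $Y$ without heavy colors form an invariant subcomplex, which we denote by $Z$. We show that $Z$ is defined by a small number of equivariant equations.

\begin{lemma}\label{lem:heavy}
There are a real representation $W$ of $\Gamma$, with $\dim W\le12\Delta$ and no nonzero fixed vector, and a continuous equivariant map $b:Y\to W$ with $b^{-1}(0)=Z$.
\end{lemma}

\begin{proof}
In a cell $\sigma$ of $Y$, the number of pairs consisting of a loose item and a color that blocks it is at most
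\[
\sum_{g\in L(\sigma)}\ \sum_{g'\in N_G(g)}\big(1+(|J_{g'}|-1)\big)\le\Delta|L(\sigma)|+\Delta\dim\sigma\le2\Delta D.
\]
Since $n\ge18\Delta$, we have $D\le2(n-3\Delta)$. Therefore $\sigma$ has at most $4\Delta$ heavy colors.

Define $z:Y\to\RR^\Gamma$ as follows. At the barycenter of $\sigma$, let $z_\gamma$ be the number of heavy colors of $\sigma$ with first coordinate $\gamma$. Extend $z$ affinely over the barycentric subdivision. This map is continuous, equivariant and nonnegative. On the relative interior of $\sigma$, its support is the set of first coordinates of the heavy colors of $\sigma$. So $z$ vanishes exactly on $Z$, and it always has at most $4\Delta$ nonzero entries.

It remains to find a suitable invariant subspace $W\subseteq\RR^\Gamma$ to which no nonzero vector of this kind is orthogonal. We can then take $b$ to be the orthogonal projection of $z$ onto $W$.

Let $p$ be the prime dividing $q$. Choose $s$ with $p^s\le4\Delta<p^{s+1}$, and let $c=\lfloor4\Delta/p^s\rfloor$, so that $1\le c\le p-1$. Since $4\Delta<q$, the group of complex characters of $\Gamma$ has a proper subgroup $\Phi$ of order $p^s$. Choose a character $\psi\notin\Phi$ and put
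\[
\Psi=\{\psi^h\phi:\ 0\le h\le c,\ \phi\in\Phi\}.
\]
Then $|\Psi|=(c+1)p^s>4\Delta$. The products $\phi\overline{\phi'}$ of distinct $\phi,\phi'\in\Psi$ form a set of nontrivial characters. This set is closed under conjugation and has at most $(2c+1)p^s\le12\Delta$ elements. Let $W$ be the space of real-valued functions in its span. It is invariant, it has dimension at most $12\Delta$, and it has no nonzero fixed vector.

Suppose that a nonzero vector $z\ge0$ is orthogonal to $W$. Then the characters in $\Psi$, restricted to the support of $z$, are nonzero and pairwise orthogonal for the inner product $\sum_\gamma z_\gamma\phi(\gamma)\overline{\phi'(\gamma)}$. They are thus linearly independent, and the support of $z$ has at least $|\Psi|>4\Delta$ elements.
\end{proof}

\subsection{Choosing the reservations}

The space on which we look for a virtually envy-free point is
\[
X=\bigcup_{\sigma\text{ a cell of }Z}\sigma\times\Omega(\sigma).
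\]
It is a compact invariant subcomplex of $Z\times\Omega$, where $\Gamma$ permutes the factors of $\Omega$. Put
\[
\partial Y=\bigcup_{I\subsetneq[k]}Y_I,\qquad\partial Z=Z\cap\partial Y,\qquad\partial X=X\cap(\partial Z\times\Omega).
\]
These three sets are empty when $n=q$.

\begin{lemma}\label{lem:lift}
The projection $(X,\partial X)\to(Z,\partial Z)$ is an $n$-equivalence.
\end{lemma}

\begin{proof}
We claim that every cell $\sigma$ of $Z$, of dimension $d$, satisfies
\begin{equation}\label{eq:fiber}
H_i(\Omega,\Omega(\sigma))=0\qquad\text{for }i\le n-d.
\end{equation}
Let $h=|L(\sigma)|$. The claim is trivial if $h\le n-\Delta$, so assume that $h>n-\Delta$. Since $\sigma$ is admissible, it does not use $*$, and so $\sum_{g\in L(\sigma)}(|J_g|-2)=d-h$ is a sum of nonnegative terms. Hence every item is blocked by at most $2\Delta+d-h$ colors. Let $F=F(\sigma)$, and let $S\subseteq L(\sigma)$ be nonempty. If $|S|\le n-3\Delta$, then
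\[
|N_F(S)|-|S|\ge(n-2\Delta-d+h)-(n-3\Delta)=h+\Delta-d>n-d.
\]
If $|S|>n-3\Delta$, then no color blocks all of $S$, because no color is heavy. In this case $|N_F(S)|-|S|\ge n-h\ge n-d$. Proposition~\ref{prop:hall} now gives \eqref{eq:fiber}.

The inclusion $(X,\partial X)\to(Z\times\Omega,\partial Z\times\Omega)$ is injective on relative cellular chains. By \eqref{eq:faces}, its cokernel is spanned by the products of a cell $\sigma$ of $Z$ outside $\partial Z$ with a cell of $\Omega$ outside $\Omega(\sigma)$. Filter the cokernel by $\dim\sigma$. The associated graded complex is the direct sum of the complexes $C_*(\Omega,\Omega(\sigma))$, with degrees raised by $\dim\sigma$. By \eqref{eq:fiber}, it has no homology in degrees at most $n$. Thus the inclusion is an $n$-equivalence, and the lemma follows because $\Omega$ is contractible.
\end{proof}

We can now prove the Borsuk--Ulam type statement that we need. Let $\|y^j\|=\sum_gy_{gj}$, and define the equivariant map $\lambda:Y\to V$ by
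\[
\lambda_j(y)=\frac{\|y^j\|}{\sum_{j'\in C}\|y^{j'}\|}-\frac1n .
\]
The denominator is positive, since every cell of $Y$ has a settled item. On $\partial Y$ some $y^j$ is zero, so $\lambda\ne0$ there.

\begin{lemma}\label{lem:zero}
Let $f:X\to V$ be continuous and equivariant. Suppose that for every $(y,\rho)\in\partial X$ there is a color $j$ with $f_j(y,\rho)\,\lambda_j(y)>0$. Then $f$ has a zero.
\end{lemma}

\begin{proof}
Let $\xi=\lambda^*\tau_V\in H_\Gamma^{n-1}(Y,\partial Y)$, and take $W$ and $b$ from Lemma~\ref{lem:heavy}.

\medskip\noindent\textbf{Step 1: $e(W)\,\xi\ne0$.} Write $V=V_0\oplus V_1$, where $V_0$ is the subspace of fixed vectors, of dimension $k-1$, and $V_1$ is its orthogonal complement. Let $\Sigma=\Sigma([k])$, with the trivial action. Define $\pi:(Y,\partial Y)\to(\Sigma,\partial\Sigma)$ by letting $\pi_s(y)$ be the fraction of $\sum_j\|y^j\|$ that comes from the colors in $\Gamma\times\{s\}$.

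The $V_0$-component of $\lambda$ has the value $(\pi_s-1/k)/q$ at the color $(\gamma,s)$. It is thus the composition of $\pi$ with a homology isomorphism $(\Sigma,\partial\Sigma)\to(V_0,V_0\setminus\{0\})$. In particular, $\lambda$ maps $(Y,\partial Y)$ to $(V_0,V_0\setminus\{0\})\times V_1$, where $\tau_V$ restricts to $\pm e(V_1)\tau_{V_0}$ by (F2). Hence
\[
\xi=\pm\,e(V_1)\,\pi^*\omega,
\]
where $\omega$ has degree $k-1$ and freely generates the $\Lambda$-module $H_\Gamma^*(\Sigma,\partial\Sigma)$. For $k=1$, the simplex is a point and $\omega=1$.

The preimage of the face $\Sigma(I)$ under $\pi$ is $Y_I$, and $Y_I\to\Sigma(I)$ is a $D$-equivalence by Lemma~\ref{lem:acyclic}. By Mayer--Vietoris and induction on the number of faces, $\pi$ is a $D$-equivalence over every subcomplex of $\Sigma$. Applying this to $\Sigma$ and $\partial\Sigma$ shows that $\pi$ is a $D$-equivalence of pairs. The class $e(W)e(V_1)\omega=\pm e(W\oplus V_1)\omega$ is nonzero by (F2), and its degree is $\dim W+n-1\le D$. By (F1), its pullback $\pm e(W)\xi$ is nonzero.

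\medskip\noindent\textbf{Step 2: $\xi$ is nonzero on $(Z,\partial Z)$.} Assume otherwise. By excision, $\xi$ vanishes on $(Z\cup\partial Y,\partial Y)$, so it is the image of a class $\xi'\in H^*_\Gamma(Y,Z\cup\partial Y)$. We regard $\xi'$ as a class in $H_\Gamma^*(Y,R)$, where $R$ is an invariant open neighborhood of $Z\cup\partial Y$ that deformation retracts onto it. On the other hand, the class $e(W)$ on $Y$ is the image of $b^*\tau_W\in H_\Gamma^*(Y,Y\setminus Z)$. Therefore $e(W)\xi$ is the image of the cup product
\[
b^*\tau_W\smile\xi'\in H_\Gamma^*\big(Y,(Y\setminus Z)\cup R\big)=H_\Gamma^*(Y,Y)=0.
\]
This contradicts Step 1.

\medskip\noindent\textbf{Step 3: $f$ has a zero.} By Step 2, Lemma~\ref{lem:lift} and (F1), the pullback of $\xi$ to $(X,\partial X)$ is nonzero. By hypothesis, the linear homotopy between $f$ and $(y,\rho)\mapsto\lambda(y)$ has no zero on $\partial X$. Hence this pullback equals $f^*\tau_V$. If $f$ had no zero, it would factor through the pair $(V\setminus\{0\},V\setminus\{0\})$, and $f^*\tau_V$ would vanish.
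\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $\delta$ with $0<\delta<|v_i(\{g\})-v_i(\emptyset)|$ for all $i$ and $g$, which is possible by strict monotonicity. On $X$, define
\[
w_{ij}=\max\Big\{0,\ \delta+u_{ij}-\max_{j'\in C}u_{ij'}\Big\},\qquad
\overline w_{ij}=\frac{w_{ij}}{\sum_{j'\in C}w_{ij'}},\qquad
f_j=\sum_{i\in N}\overline w_{ij}-1.
\]
The denominators are at least $\delta$, so $f$ is a continuous map from $X$ to $V$. It is equivariant, since $u_{ij}$ is the same function of $(y^j,\rho_j)$ for every color $j$.

We verify the condition of Lemma~\ref{lem:zero}. Let $(y,\rho)\in\partial X$. Choose a color $j_0$ with $y^{j_0}=0$ and a color $j_1$ that maximizes $\|y^{j_1}\|$. Then $\lambda_{j_0}<0<\lambda_{j_1}$. A cell that has valid reservations has at most $n$ loose items. Hence $\|y^{j_1}\|\ge(m-n)/n>n$, and so some item is settled with color $j_1$. We now apply the last assertions of Lemma~\ref{lem:virtual}.
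\begin{itemize}
\item For goods, $u_{ij_1}>v_i(\emptyset)+\delta=u_{ij_0}+\delta$ for every $i$. Thus $f_{j_0}=-1$ and $f_{j_0}\lambda_{j_0}>0$.
\item For chores, $u_{ij_1}<v_i(\emptyset)-\delta=u_{ij_0}-\delta$ for every $i$. Thus $f_{j_1}=-1$ and $-f_{j_1}\lambda_{j_1}>0$.
\end{itemize}
Lemma~\ref{lem:zero}, applied to $f$ for goods and to $-f$ for chores, shows that $f$ has a zero.

At this zero the matrix $(\overline w_{ij})$ is doubly stochastic, so by Hall's theorem its support contains a perfect matching. This gives a bijection $a:C\to N$ with $u_{a(j)j}>u_{a(j)j'}-\delta$ for all $j,j'$. Let $\delta$ tend to $0$ along a sequence. Since $X$ is compact, we can pass to a subsequence on which the bijection is constant and the points converge. By continuity, the limit is a virtually envy-free point of $X$. Lemma~\ref{lem:round} turns it into a complete, feasible EF1 allocation.\qed

\subsection{Further consequences of Theorem~\ref{thm:main}}

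If all prime-power divisors of $n$ are smaller than $18\Delta$, then $n$ divides $\operatorname{lcm}(1,2,\ldots,18\Delta-1)$. This gives a statement for all large $n$, at the price of a bound that is exponential in $\Delta$.

\begin{corollary}
If $n$ does not divide $\operatorname{lcm}(1,2,\ldots,18\Delta-1)$, and in particular if it exceeds this number, then every instance of goods or of chores with $n$ agents and maximum degree at most $\Delta$ has a complete, feasible EF1 allocation.
\end{corollary}

\noindent\textbf{Tightness.} For $n\ge4$ and $(2n+1)/3\le\Delta\le n-1$, Markakis and Samaris \cite[Section 3.1]{MS} construct an instance of goods with identical additive valuations and maximum degree $\Delta$ that has no complete, feasible EF1 allocation. Negating the common valuation gives such an instance of chores. We therefore obtain the order of magnitude of the threshold.

\begin{corollary}
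Let $n\ge18$ be a prime power. Let $\Delta^*(n)$ be the largest $\Delta$ such that every instance of goods with $n$ agents and maximum degree at most $\Delta$ has a complete, feasible EF1 allocation. Then
\[
\lfloor n/18\rfloor\le\Delta^*(n)\le 2n/3 .
\]
The same bounds hold for chores, and also if the valuations are required to be additive.
\end{corollary}

\section{Conclusions}

For a prime-power number of agents, EF1 tolerates conflict graphs whose degree is a constant fraction of $n$, regardless of the number of items. Up to the constant, arbitrary monotone valuations tolerate the same degree as one common additive valuation.

Three questions remain. The first is whether $n\ge c\Delta$, for an absolute constant $c$, suffices for every $n$. Our proof needs a $p$-group whose orbits on the bundles all have size at least $18\Delta$, and we do not know whether this reflects a real obstruction. The second is the best constant, and in particular whether $\Delta\le2n/3$ suffices for additive valuations and every $m$. The third is whether the allocations of Theorem~\ref{thm:main} can be found in polynomial time, at least for additive valuations.

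\newpage
\appendix
\noindent{\Large\textbf{Appendix}}

\section{Proofs Omitted from Section~\ref{sec:prelim}}

\subsection{Proof of Proposition~\ref{prop:ind}}

We use induction on the number of edges. The statement is trivial for $s=0$. If $s>0$ and there are no edges, the independent sets form a simplex, and $K(G')$ is acyclic. Otherwise choose an edge $gg'$. Let $G_1$ be obtained by deleting this edge, and let $G_2$ be obtained by deleting the vertices of $N_{G'}(g)\cup N_{G'}(g')$, which include $g$ and $g'$. Then $G_2$ has at least $s-2\Delta$ vertices.

The independent sets of $G_1$ that are not independent in $G'$ are the unions of $\{g,g'\}$ with an independent set of $G_2$. Hence $K(G_1)/K(G')$ is $K(G_2)$ with degrees raised by $2$, and there is an exact sequence
\[
H_{i-1}(K(G_2))\longrightarrow H_i(K(G'))\longrightarrow H_i(K(G_1)).
\]
For $i<s/(2\Delta)$, both outer groups vanish by induction.\qed

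\subsection{Proof of Proposition~\ref{prop:hall}}

For $g\in L$, let $\Omega_g$ be the subcomplex of those $\rho$ with $\rho_j=g$ for some neighbor $j$ of $g$. Then $\Omega(F)=\bigcap_{g\in L}\Omega_g$. For nonempty $S\subseteq L$, put $\Omega_S=\bigcup_{g\in S}\Omega_g$. The pair $(\Omega,\Omega_S)$ is the product, over $j\in C$, of the pairs $(\Sigma(M),S\cap N_F(j))$. Each factor with $j\in N_F(S)$ has $H_0=0$. By the K\"unneth formula, $H_i(\Omega,\Omega_S)=0$ for $i<|N_F(S)|$, and in particular for $i\le s+|S|-1$.

Let $A^r=\bigoplus_{|S|=r}C_*(\Omega,\Omega_S)$. The alternating sums of the quotient maps give a sequence of chain complexes
\[
0\longrightarrow C_*(\Omega,\Omega(F))\longrightarrow A^1\longrightarrow A^2\longrightarrow\cdots\longrightarrow A^{|L|}\longrightarrow0 .
\]
This sequence is exact. Indeed, a cell of $\Omega(F)$ contributes nothing, while any other cell contributes the augmented cochain complex of the simplex on the nonempty set of those $g$ for which the cell is not in $\Omega_g$.

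Let $B^r$ be the kernel of $A^r\to A^{r+1}$, so that $B^1\cong C_*(\Omega,\Omega(F))$ and $B^{|L|+1}=0$. The short exact sequences $0\to B^r\to A^r\to B^{r+1}\to0$ give exact sequences
\[
H_{i+1}(B^{r+1})\longrightarrow H_i(B^r)\longrightarrow H_i(A^r).
\]
By downward induction on $r$, we get $H_i(B^r)=0$ for $i\le s+r-1$. The case $r=1$ is the proposition.\qed

\end{document}
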